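# Dueling Bandits with an Arbitrary Notion of Winner: Regret Lower Bound and Optimality of Copeland Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-armed dueling bandit problem without a Condorcet winner and ask whether any notion of winner is cheaper to learn than Copeland's. We allow every notion that ignores the names of the arms, and evaluate it on a uniformly random tournament with gap $\Delta$. If the notion selects $C\le K^{1-\epsilon}$ winners on average, then every algorithm incurs regret $K^{2-o(1)}/(C\Delta^2)$ once the horizon is that long. Selecting the $C$ best Copeland scores attains this bound. Moreover, Copeland scores are essentially the only way to attain it. Below $K^{2-\epsilon}/(\sqrt C\Delta^2)$ comparisons, every adaptive algorithm is matched by one that samples arms at random and computes their Copeland scores. In particular, below $K^{3/2-\epsilon}/\Delta^2$ comparisons this holds for all notions of winner at once. The proof rests on a new higher-order revealment bound for adaptive algorithms.

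## 1 Introduction

In the $K$-armed dueling bandit problem (Yue et al., 2012), a forecaster repeatedly selects two arms and observes a noisy comparison between them. It aims to select winners in as many rounds as possible. When one arm beats all the others, this Condorcet winner is the obvious target, and regret linear in $K$ is attainable. Otherwise the designer must choose a notion of winner. That choice determines how many of the $\binom K2$ pairs have to be explored.

Many notions have been proposed, and each has been analyzed separately. In this paper, we treat the notion itself as the variable and ask how small the regret can be made by choosing it well.

There are two trivial ways to make learning cheap. One is to declare arm 1 the winner. We exclude this by requiring *neutrality*: renaming the arms only renames the winners. The other is to declare almost every arm a winner. We account for this through the average number of winners. We impose no other restriction, so the notion need not be monotone, stable, or efficiently computable.

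### 1.1 Related work

Urvoy et al. (2013) considered Copeland and Borda winners. Zoghi et al. (2015) obtained regret linear in $K$ when the Copeland winners are few and have few losses. They asked whether similar improvements are possible for other notions. Komiyama, Honda, and Nakagawa (2016) determined the optimal coefficient of $\log T$ for Copeland winners. They also observed that an algorithm needs to identify only one winner, so that additional winners need not increase the regret. This observation suggests the question studied here: how much regret can additional winners save?

Other notions include the Borda winner (Jamieson et al., 2015), the von Neumann winner (Dudík et al., 2015), and the top cycle, uncovered set, and Banks set (Ramamohan et al., 2016). Bengs et al. (2021) give a survey. Dey (2017) proved quadratic worst-case query bounds for computing several particular tournament solutions.

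In social choice, the discriminative power of a notion is commonly measured by its number of winners in a random tournament (Brandt and Seedig, 2016). For example, the top cycle, the uncovered set, and the Banks set almost always contain every arm (Fey, 2008).

**Existing tools for general symmetric problems:** The lower bounds above use the structure of a particular notion. Symmetry alone has given much less.

- For balanced functions of $N$ bits with a transitive symmetry, Benjamini, Schramm, and Wilson (2005) proved an $\Omega(\sqrt N)$ query bound and showed that it is tight. For $N=\binom K2$ this is only $\Omega(K)$.
- The inequalities of Schramm and Steif (2010) and O'Donnell et al. (2005) give more for noise-stable or monotone functions.
- Sun and Wang (2026) proved an $\Omega(K^{3/2})$ worst-case bound for monotone graph properties.
- Goldreich and Trevisan (2003) remove adaptivity at a quadratic cost, which is vacuous beyond $K$ queries.

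To our knowledge, no superlinear lower bound valid for all neutral notions with few winners has been published.

**Table 1:** Comparisons needed to find a winner of a random tournament, up to factors $K^{o(1)}$. Here $C$ is the average number of winners.

| Notion of winner | Lower bound | Attained by |
|---|---|---|
| Any neutral notion with $C\le K^{1-\epsilon}$ | $K^2/(C\Delta^2)$ | The best Copeland scores |
| No Copeland score makes an arm likely to win | $K^2/(\sqrt C\Delta^2)$ | Pairs of unusually similar arms |

**Contributions:** There are three main results.

First, we describe the recommendation of an arbitrary adaptive algorithm with a subquadratic budget (Theorem 1). It cannot concentrate on few arms, and, up to a small error, it treats arms with the same Copeland score alike.

Second, we derive a regret lower bound for every neutral notion of winner (Theorem 2).

Third, we show that a non-adaptive algorithm that only computes Copeland scores matches every algorithm below the second threshold of Table 1. We also show that both rows of the table are tight (Section 4).

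## 2 Problem Setup

Let $[K]$ be the set of arms and $\mathcal P$ the set of unordered pairs of distinct arms. A tournament is an array $x=(x_{i,j})$ with $x_{i,j}=-x_{j,i}\in\{\pm1\}$ for $i\ne j$. We identify it with a point of $\{\pm1\}^{\mathcal P}$ by setting $x_e=x_{i,j}$ for $e=\{i,j\}$ with $i<j$. For a gap $\Delta\in(0,1/2]$, the preference matrix is
$$\mu_{i,j}=1/2+\Delta x_{i,j}.$$
Throughout, **$x$ is uniformly random**. Our lower bounds on the average over $x$ are also worst-case lower bounds.

At round $t$, the forecaster draws a pair $(l(t),m(t))$ and observes an independent $\mathrm{Bernoulli}(\mu_{l(t),m(t)})$ outcome, where $\mu_{i,i}=1/2$. Let $L_i$ be the number of arms that beat $i$. We call $L_i$ the Copeland score of $i$, so smaller scores are better.

A *notion of winner* assigns a set $F(x)\subseteq[K]$ to each tournament. It is *neutral* if $F(\pi x)=\pi F(x)$ for every permutation $\pi$ of the arms. It may depend on $K$ and $\Delta$, so notions defined through the matrix $(\mu_{i,j})$ are included. The algorithm may know $F$, $\Delta$, and the horizon. The regret is
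$$R(T)=\sum_{t=1}^T\mathbf 1\{l(t)\notin F(x)\ \text{or}\ m(t)\notin F(x)\}.$$
This is the zero-one regret mentioned by Komiyama et al. (2016). It has the same meaning for every $F$.

For a neutral $F$ and $\alpha\in(0,1)$, define
$$C=\mathbb E|F(x)|,\qquad \beta(s)=\mathbb P[1\in F(x)\mid L_1=s],\qquad C_\alpha=K\,\mathbb P[\beta(L_1)>\alpha].$$
Thus $C_\alpha$ is the average number of arms whose score alone makes them winners with probability above $\alpha$. Markov's inequality gives $C_\alpha\le C/\alpha$.

An algorithm is *symmetric* if it starts by renaming the arms uniformly at random. For a neutral $F$, adding this step changes neither the expected regret nor the probability of recommending a winner.

## 3 Regret Lower Bound

Consider an algorithm that makes at most $T$ comparisons and then recommends an arm $\hat\imath$. Let
$$\theta=\max\{T\Delta^2/K^2,\ 1/K\},\qquad P_i(x)=\mathbb P[\hat\imath=i\mid x],\qquad \bar P(s)=\mathbb P[\hat\imath=1\mid L_1=s].$$
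Roughly, $\theta$ is the fraction of the tournament that the algorithm can afford to learn.

**Theorem 1** (Recommendations of adaptive algorithms). *For every $\epsilon>0$ there is $K_0$ such that, for all $K\ge K_0$, all $\Delta$ and $T$, and every symmetric algorithm,*
$$\mathbb P\Big[\max_i P_i(x)>K^\epsilon\theta\Big]\le K^{-10},\tag{1}$$
$$\mathbb E\sum_{i\in[K]}\big(P_i(x)-\bar P(L_i)\big)^2\le K^\epsilon\theta^2.\tag{2}$$

To interpret the theorem, consider an algorithm that examines $\theta K$ random arms completely and recommends one of them. It recommends a given arm with probability at most $\theta$. Inequality (1) says that adaptivity cannot improve this by any power of $K$. Inequality (2) says that features of an arm other than its Copeland score have an even smaller effect.

**Theorem 2.** *Fix $\epsilon>0$ and $\alpha\in(0,1)$, and let $K\ge K_0(\epsilon,\alpha)$. For a neutral $F$, put $C_{\mathrm{eff}}=C_\alpha+\sqrt C$. Every algorithm satisfies*
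$$\big|\mathbb P[\hat\imath\in F(x)]-\mathbb E\,\beta(L_{\hat\imath})\big|\le K^\epsilon\theta\sqrt C,\tag{3}$$
$$\mathbb P[\hat\imath\in F(x)]\le\alpha+K^\epsilon\theta\,C_{\mathrm{eff}}+K^{-10}.\tag{4}$$
*If $0<C_{\mathrm{eff}}\le K^{1-\epsilon}$, then for every horizon $T$,*
$$\mathbb E[R(T)]\ge\frac{1-\alpha}2\min\Big\{T,\ \frac{K^{2-\epsilon}}{C_{\mathrm{eff}}\,\Delta^2}\Big\}.\tag{5}$$

Winners that can be recognized from their Copeland scores count fully in $C_{\mathrm{eff}}$. All other winners count only through the square root of their number.

For $\alpha=1/2$ and $C\ge1$ we have $C_{\mathrm{eff}}\le3C$. Applying (5) with $\epsilon/2$ gives the following.

**Corollary 3.** *Fix $\epsilon>0$ and let $K$ be large. For every neutral notion with $1\le C\le K^{1-\epsilon}$, every algorithm, and every $T$,*
$$\mathbb E[R(T)]\ge\frac14\min\Big\{T,\ \frac{K^{2-\epsilon}}{C\Delta^2}\Big\}.$$

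In particular, if a notion has $K^{o(1)}$ winners, then finding one of them costs as much as learning the entire tournament, up to a factor $K^{o(1)}$. The proofs of Theorems 1 and 2 are in Appendix B.

### 3.1 Comparison with asymptotic lower bounds

The bound of Komiyama et al. (2016) measures the cost of *verifying* a winner. It requires enough evidence against every preference matrix in which that arm is not a winner. Such constraints cannot give Corollary 3.

To see this, let $F$ consist of the Copeland winners together with all arms with $L_i\le s$. One can choose $s$ so that $C=O(\log K)$ and, with probability $1-o(1)$, some arm $i$ has $L_i\le s$ (Appendix C). Any matrix in which this arm is not a winner reverses one of its $K-1$ pairs. The verification constraints therefore cost only $O(K\log T/\Delta^2)$. Nevertheless, *finding* a winner costs $K^{2-o(1)}/\Delta^2$.

### 3.2 The main technical result

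The difficulty is that a little agreement between two runs of an algorithm can grow into complete agreement. Suppose both runs hold the same ordered list of $3\log_2K$ arms. They can typically label every other arm by its results against the list, and then choose the same arm, using $O(K\log K)$ noiseless comparisons. We must rule out every way of reaching such a state, including gradual ones.

We do this in a noiseless model. A *query algorithm* reads coordinates of $x$ adaptively, may use randomness, and never reads a coordinate twice. Fix a constant $\gamma\in(0,1)$. An arm is *heavy* if at least $d=\lceil K^{1-\gamma}\rceil$ of its pairs have been read. A *matching* is a set of disjoint pairs.

**Theorem 4** (Higher-order revealment bound). *Let $1/K\le\theta\le K^{-\gamma}$. Suppose a symmetric query algorithm always makes at most $\theta K$ arms heavy and outputs weights $w_e\in[0,1]$ with $\sum_e w_e\le\theta K^2$. Then, for all constants $k$ and $r$ and every matching $M$ of size $k$,*
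$$\Big\|\,\mathbb E\Big[\prod_{e\in M}w_e\,\Big|\,x\Big]\Big\|_r\le K^{o(1)}\theta^k.$$

By symmetry, the mean of this conditional expectation is $O(\theta^k)$. The theorem says that conditioning on a typical tournament changes it very little.

The proof, in Appendices D–G, adds noise to $x$ and removes it in a bounded number of steps. At each step, the bound for large matchings at the current noise level gives the bound for smaller matchings at the next level.

## 4 Algorithms

In this section, we show that one simple algorithm matches the lower bounds. The proofs are in Appendix C.

> **Algorithm 1: Sampled Copeland Scores (SCS)**
>
> **Input:** a sample size $n\le K$, an error level $\delta\in(0,1)$, and a selection rule.
>
> 1. Choose $n$ arms uniformly without replacement.
> 2. Compare each chosen arm with every other arm $\lceil\log(K^2/\delta)/(2\Delta^2)\rceil$ times.
> 3. Orient these pairs by majority, and compute the score $\hat L_i$ of each chosen arm.
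> 4. Recommend a chosen arm by one of the following rules.
>    - *Weighted rule:* choose $i$ with probability proportional to $\phi(\hat L_i)$, or arbitrarily if all weights vanish.
>    - *Minimum rule:* choose an arm with the smallest $\hat L_i$.

SCS makes $O(nK\log(K/\delta)/\Delta^2)$ comparisons, and all of them are chosen in advance.

### 4.1 SCS matches every algorithm

**Theorem 5.** *Let $\phi\ge0$ and $\mathbb E\phi(L_1)=1$. For every neutral $F$, SCS with the weighted rule satisfies*
$$\big|\mathbb P[\hat\imath\in F(x)]-\mathbb E[\phi(L_1)\beta(L_1)]\big|\le\sqrt{2\,\mathbb E[\phi(L_1)^2]/n}+\delta.$$

**Corollary 6.** *Fix $\epsilon>0$ and $\alpha\in(0,1)$.*

*(a) If $C_\alpha\ge\log K$, then SCS finds a winner with probability at least $\alpha-o(1)$ using $O(K^2\log^2K/(C_\alpha\Delta^2))$ comparisons.*

*(b) Let $\mathcal A$ be any algorithm with budget $T\in[K/\Delta^2,\ K^{2-\epsilon}/\Delta^2]$. For large $K$, there is an instance of SCS with budget $K^\epsilon T$ whose success probability is within $o(1)$ of that of $\mathcal A$, simultaneously for all neutral notions with*
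$$T\le K^{2-\epsilon}/(\sqrt C\,\Delta^2).$$
*If $T\le K^{3/2-\epsilon}/\Delta^2$, this covers every neutral notion.*

Part (a) and inequality (4) locate the budget at which the best success probability crosses $\alpha$. Whenever $\sqrt C+\log K\le C_\alpha\le K^{1-\epsilon}$, this budget is $K^{2\pm o(1)}/(C_\alpha\Delta^2)$.

### 4.2 The best Copeland scores give the optimal trade-off

For an integer $c\in[K]$, let
$$F_c(x)=\{i:\ \text{fewer than }c\text{ arms }j\text{ have }L_j<L_i\}.$$
The case $c=1$ gives the Copeland winners.

**Theorem 7.** *The notion $F_c$ has $c\le C=O(c+\log K)$. For $T\ge2$, running SCS with the minimum rule and then drawing $(\hat\imath,\hat\imath)$ gives, on every tournament,*
$$\mathbb E[R(T)\mid x]=O\Big(\frac{K^2\log T\,\log(KT)}{c\,\Delta^2}\Big).$$

For horizons polynomial in $K$, this matches Corollary 3 up to a factor $K^{o(1)}$.

### 4.3 The square-root term is necessary

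**Theorem 8.** *Fix $\alpha\in(0,1)$ and let $\log K\le c\le\alpha K/2$. For large $K$, there is a neutral notion with $C\le2c$ and $C_\alpha=0$ for which a winner can be found with probability $1-o(1)$ using $O(K^2\log^{3/2}K/(\sqrt c\,\Delta^2))$ comparisons.*

The winners of this notion are the arms that have an unusually similar partner. The example shows that the dependence on $\sqrt C$ in (3) and (4) cannot be improved. Taking $c$ of order $K$ shows that features other than the Copeland score become useful at $K^{3/2+o(1)}/\Delta^2$ comparisons.

## 5 Conclusion

On a random tournament, no neutral notion of winner has a substantially better trade-off between regret and the number of winners than the one based on Copeland scores. Below the square-root threshold, computing Copeland scores is essentially all that an algorithm can usefully do.

Our bounds determine exponents but not logarithmic factors, and we have not made $K_0$ explicit. They concern zero-one regret and independent uniform signs. Structured preference matrices, such as those with a Condorcet winner, can be much easier. It remains open to determine the cost of each individual notion between $K^2/(\sqrt C\Delta^2)$ and $K^2/\Delta^2$.

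---

## A Notation and Facts

All objects depend on $K$, which tends to infinity along an arbitrary sequence. "Constant" and "bounded" mean independent of $K$. Each statement is proved for arbitrary sequences of objects. It therefore holds uniformly, since we may choose the worst object for each $K$.

For a deterministic $b\ge K^{-O(1)}$, write
$$X\prec b\quad\text{if}\quad\|X\|_r\le K^{o(1)}b\ \text{ for every constant }r.$$
This relation is preserved by conditional expectations and by maxima over $K^{O(1)}$ variables that satisfy it uniformly. It implies $\mathbb P[|X|>K^\epsilon b]=K^{-\omega(1)}$ for every $\epsilon>0$. The converse holds when $|X|\le1$.

For $U\subseteq[K]$, let $\mathcal P(U)$ be the set of pairs meeting $U$. Let $x[U]$ denote the corresponding coordinates, the *rows* of $U$. Write $w_M=\prod_{e\in M}w_e$ and $\chi_S=\prod_{e\in S}x_e$.

We identify a function $h=\sum_S\hat h(S)\chi_S$ with its multilinear extension, and write $\partial_M$ for the mixed derivative in the coordinates of $M$. If $h$ is the expected output of a query algorithm, then $h(y)$ is its expected output when the answers are independent signs with means $y_e$. For $a\in[0,1]^{\mathcal P}$, let $ax$ be the coordinatewise product.

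**Fact 9.** *If $a\le a'$ coordinatewise, then $\|h(ax)\|_r\le\|h(a'x)\|_r$ for all $r\ge1$.*

Indeed, $h(ax)$ is the average of $h(a'\xi x)$ over independent signs $\xi_e$ with means $a_e/a'_e$, where $0/0=0$.

For independent finite random variables $X_1,\dots,X_n$, let $\mathbb E_i$ average over $X_i$, and put $D_I=\prod_{i\in I}(\mathrm{id}-\mathbb E_i)$. "Degree" refers to the Efron–Stein decomposition. The next fact is a form of global hypercontractivity (Giné et al., 2000; Keevash et al., 2024). We include the Gaussian replacement proof of Keller et al. (2023) with crude constants.

**Fact 10.** *If $g$ is homogeneous of degree $j$ and $r$ is even, then*
$$\mathbb Eg^r\le c_{r,j}\Big((\mathbb Eg^2)^{r/2}+\sum_{1\le|I|\le j}\mathbb E(D_Ig)^r\Big).$$

*Proof.* Let $\rho=2^{-r/2}$. Let $\xi$ be centered, and let $\xi'$ be a centered Gaussian with the same variance. Since $|u|^{r-i}|\xi|^i\le u^{r-2}\xi^2+\xi^r$ for $2\le i\le r$, every real $u$ satisfies
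$$\mathbb E(u+\rho\xi)^r\le u^r+u^{r-2}\mathbb E\xi^2+\mathbb E\xi^r\le\mathbb E(u+\xi')^r+\mathbb E\xi^r.$$

Expand $g$ in a product of orthonormal bases that contain the constant function, and apply this inequality to each variable in turn. We obtain $\rho^{jr}\mathbb Eg^r\le\sum_I\mathbb Eg_I^r$. Here $g_I$ is $D_Ig$ with the nonconstant basis functions outside $I$ replaced by independent standard Gaussians.

Given $X_I$, the variable $g_I$ is a Gaussian polynomial of degree at most $j$ with second moment $\mathbb E[(D_Ig)^2\mid X_I]$. Gaussian hypercontractivity bounds its $r$-th moment by a constant times the $(r/2)$-th power of this quantity. Jensen's inequality for $I\neq\emptyset$ completes the proof. ∎

## B Proofs on the Regret Lower Bound

In this section, we derive Theorems 1 and 2 from Theorem 4. We first pass from queries to comparisons. Ben-David and Blais (2020) use a related simulation of weak observations by fewer strong ones.

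**Lemma 11.** *Let $1/K\le\theta\le1$. Suppose a symmetric algorithm makes at most $\theta K^2/\Delta^2$ comparisons and outputs weights $w_e\in[0,1]$ with $\sum_ew_e\le2\theta K^2$. Then $\mathbb E[w_M\mid x]\prec\theta^{|M|}$ for every bounded matching $M$.*

*Proof.* Fix $\gamma\in(0,1/5)$. It suffices to prove the bound with $K^{5\gamma}\theta$ in place of $\theta$, so assume $\theta\le K^{-5\gamma}$. Put
$$\tau=K^{-\gamma}/4,\qquad n_0=\lfloor\tau^2/(16\Delta^2)\rfloor.$$
If $n_0\ge1$, then $\Delta\le1/4$, and the KL divergence between the two possible laws of one comparison is at most $16\Delta^2$. By Pinsker's inequality, the two laws of the first $n_0$ outcomes of a pair are within total variation distance $\tau$. They can therefore be written as $(1-\tau)\nu+\tau\nu_+$ and $(1-\tau)\nu+\tau\nu_-$.

After the random renaming, simulate the algorithm as follows.

- Mark each pair independently with probability $\tau$.
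- Read each marked pair $e$, and draw its first $n_0$ outcomes from $\nu_{x_e}$.
- Draw the first $n_0$ outcomes of each unmarked pair from $\nu$. Read that pair only if a further outcome is requested.
- Draw all further outcomes from their true law.

This simulation is exact. It reads at most $\theta K^2/(\Delta^2(n_0+1))\le256\,\theta K^{2+2\gamma}$ unmarked pairs.

If some arm has more than $d/2$ marked pairs, stop before reading anything and output $w=0$. This has probability $K^{-\omega(1)}$, independently of $x$. Otherwise, each heavy arm has at least $d/2$ unmarked pairs that were read, so there are at most $1024\,\theta K^{1+3\gamma}$ heavy arms. Theorem 4 applies with $K^{4\gamma}\theta$ in place of $\theta$. ∎

*Proof of Theorem 1.* Both claims are trivial for $\theta\ge1$, so let $\theta<1$.

After $\lceil\log^2K/\Delta^2\rceil$ comparisons of a pair, let the algorithm estimate its sign by majority and generate any further outcomes itself. For every $x$, this changes the law of $\hat\imath$ by $K^{-\omega(1)}$. We may thus assume that the number $N_e$ of comparisons of $e$ satisfies $\Delta^2N_e\le2\log^2K$.

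Set $w_e=1$ if $\hat\imath\in e$, and $w_e=\Delta^2N_e/(2\log^2K)$ otherwise. Then $\sum_ew_e\le2\theta K^2$. Lemma 11 for a single pair containing $i$ gives $P_i\prec\theta$, which proves (1).

Let $A=\{\hat\imath=1\}$. For a pair $e$ not containing arm 1, apply Lemma 11 to $e$ and a disjoint pair containing arm 1. This gives
$$\max_{e\not\ni1}\ \mathbb E[\mathbf 1_A\Delta^2N_e\mid x]\prec\theta^2.\tag{6}$$

We now bound the variance through first-level Fourier coefficients of restrictions, an idea also used by Chattopadhyay et al. (2019). Fix a set $B$ of pairs not containing arm 1. Let $\mathbb E'$ denote expectation given the coordinates of $x$ outside $B$. Put
$$p=\mathbb E'\mathbf 1_A,\qquad m_e=\mathbb E'[x_e\mathbf 1_A],\qquad\kappa=\max_{e\in B}\mathbb E'[\mathbf 1_A\Delta^2N_e].$$

For $e\in B$, let $Y_e$ be the posterior mean of $x_e$ during the run. It is a martingale that starts at zero and changes only when $e$ is compared. An outcome $o\in\{\pm1\}$ changes its value $y$ by $2\Delta o(1-y^2)/(1+2\Delta yo)$, which is at most $4\Delta$ in absolute value. Hoeffding's lemma gives, for all real $\lambda_e$,
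$$\mathbb E'\exp\Big(\sum_{e\in B}\big(\lambda_eY_e-8\lambda_e^2\Delta^2N_e\big)\Big)\le1.$$

At the end of the run, $\mathbb E'[Y_e\mathbf 1_A]=m_e$. Jensen's inequality conditional on $A$ therefore yields
$$\sum_{e\in B}(\lambda_em_e-8\kappa\lambda_e^2)\le p\log(1/p).$$
Optimizing over the $\lambda_e$ gives $\sum_{e\in B}m_e^2\le32\kappa\,p\log(1/p)$.

By (6), $\kappa\prec\theta^2$. Since $\mathbb Ep=1/K$, concavity gives $\mathbb E[p\log(1/p)]\le(\log K)/K$. Hence
$$\sum_{S:\,|S\cap B|=1}\hat P_1(S)^2=\mathbb E\sum_{e\in B}m_e^2\le K^{-1+o(1)}\theta^2.\tag{7}$$

Now let $B$ contain each eligible pair independently with probability $\eta$. A set $S$ with $\ell\ge1$ eligible pairs has $|S\cap B|=1$ with probability $\ell\eta(1-\eta)^{\ell-1}$. This is at least $1/6$ when $1/(2\ell)<\eta\le1/\ell$. Summing (7) over $O(\log K)$ dyadic values of $\eta$ gives
$$\mathbb E\big(P_1-\mathbb E[P_1\mid x[\{1\}]]\big)^2\le K^{-1+o(1)}\theta^2.$$
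By symmetry, $\mathbb E[P_1\mid x[\{1\}]]=\bar P(L_1)$. Summing over the arms proves (2). ∎

*Proof of Theorem 2.* Random renaming preserves the joint law of $\mathbf 1\{\hat\imath\in F(x)\}$ and $L_{\hat\imath}$. We may therefore assume that the algorithm is symmetric. We have
$$\mathbb E\sum_{i\in F(x)}\bar P(L_i)=K\,\mathbb E[\beta(L_1)\bar P(L_1)]=\mathbb E\,\beta(L_{\hat\imath}).$$
The left side of (3) thus equals $\big|\mathbb E\sum_{i\in F(x)}(P_i-\bar P(L_i))\big|$. The Cauchy–Schwarz inequality and (2) prove (3).

By (1),
$$\mathbb E\,\beta(L_{\hat\imath})\le\alpha+\mathbb P[\beta(L_{\hat\imath})>\alpha]\le\alpha+K^\epsilon\theta C_\alpha+K^{-10},$$
which gives (4).

Finally, regard $l(t)$ as a recommendation made after $t-1$ comparisons. If $t-1\le K^{2-\epsilon}/(C_{\mathrm{eff}}\Delta^2)$, then its parameter $\theta$ is at most $K^{-\epsilon}/C_{\mathrm{eff}}$. Inequality (4) with $\epsilon/2$ gives $\mathbb P[l(t)\in F(x)]\le(1+\alpha)/2$ for large $K$. Summing over these rounds proves (5). ∎

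## C Proofs on the Algorithms

By Hoeffding's inequality, SCS computes all of its scores correctly with probability at least $1-\delta$.

*Proof of Theorem 5.* At a cost of $\delta$, replace the estimated scores by the true ones. Let $\bar\phi$ be the average of $\phi(L_i)$ over the chosen arms.

If each chosen arm had selection weight $\phi(L_i)/n$, the expected total weight of the winners would be $\mathbb E[\phi(L_1)\beta(L_1)]$. The actual selection probabilities differ from these weights by $|1-\bar\phi|$ in $\ell_1$ norm.

For $i\ne j$, the functions $\phi(L_i)$ and $\phi(L_j)$ share only the coordinate $\{i,j\}$. By symmetry, its squared Fourier coefficient in each function is at most $\mathbb E[\phi(L_1)^2]/(K-1)$. This bounds their covariance, so $\mathrm{Var}(\bar\phi)\le2\mathbb E[\phi(L_1)^2]/n$. Since $\mathbb E\bar\phi=1$, the claim follows. ∎

*Proof of Corollary 6.* Take $\delta=1/K$. For (a), apply Theorem 5 with $\phi=(K/C_\alpha)\mathbf 1\{\beta>\alpha\}$ and $n=\lceil K\log K/C_\alpha\rceil$.

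For (b), make $\mathcal A$ symmetric and take $\phi=K\bar P$ and $n=\lceil K^{1+\epsilon/2}\theta\rceil$. Then $\mathbb E[\phi(L_1)\beta(L_1)]=\mathbb E\beta(L_{\hat\imath})$, where $\hat\imath$ is the recommendation of $\mathcal A$. By (1),
$$\mathbb E[\phi(L_1)^2]\le K^2\,\mathbb E[P_1^2]\le K^{1+\epsilon/4}\theta+K^{-8}=o(n).$$
Combine Theorem 5 with (3), applied with $\epsilon/2$, and use $\theta\sqrt C\le K^{-\epsilon}$. SCS makes $O(K^{\epsilon/2}T\log K)$ comparisons. The last assertion follows from $C\le K$. ∎

*Proof of Theorem 7.* Take $n=\min\{K,\lceil(K/c)\log T\rceil\}$ and $\delta=1/T$. Since $|F_c|\ge c$, the sample misses $F_c$ with probability at most $1/T$. If it meets $F_c$, then its best arm belongs to $F_c$. The expected regret is therefore at most the number of comparisons plus two.

To bound $C$, monotonicity in $c$ lets us assume $3\log K\le c\le K/4$, with $K$ large. Let $s$ be the least integer with $\lambda:=K\,\mathbb P[L_1\le s]\ge4c$. Then $s\ge K/4$, so $\mathbb P[L_1=s]\le3\,\mathbb P[L_1=s-1]$ and $\lambda\le16c$.

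Let $X$ count the arms with $L_i\le s$. Finner's (1992) inequality states that $\mathbb E\prod_if_i\le\prod_i\|f_i\|_2$ when each independent coordinate affects at most two of the nonnegative functions $f_i$. It gives
$$\mathbb Ee^{-X}\le\exp\big(-(1-e^{-2})\lambda/2\big)\le e^{-1.6c}.$$
Hence $\mathbb P[X<c]\le e^{-0.6c}\le1/K$. When $X\ge c$ we have $|F_c|\le X$, so $C\le16c+1$. ∎

*Proof of Theorem 8.* Let $a_{i,j}=\sum_{k\ne i,j}x_{i,k}x_{j,k}$. Let $s$ be the largest attainable value with $p:=\mathbb P[a_{1,2}\ge s]\ge c/K^2$. Call a pair *similar* if $a_{i,j}\ge s$, and let $F$ consist of the arms that belong to a similar pair.

We have $0<s=O(\sqrt{K\log K})$. In this range, consecutive binomial probabilities have ratio $1+o(1)$. A bounded shift of $s$ therefore changes the tail by a factor $1+o(1)$, and $p=(1+o(1))c/K^2$.

Each $a_{1,j}$ is independent of the row of arm 1. Thus $\beta\le Kp\le2c/K\le\alpha$, which gives $C\le2c$ and $C_\alpha=0$.

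Learn the rows of $n=\lceil K\sqrt{\log K/c}\,\rceil$ arms as in SCS, with $\delta=1/K$. The expected number of similar pairs among these arms is at least $(1/2-o(1))\log K$. For two distinct pairs, the sums $a_{i,j}$ become independent after at most two terms are deleted from each. Both pairs are therefore similar with probability at most $(1+o(1))p^2$. By Chebyshev's inequality, the sample contains a similar pair with probability $1-o(1)$. ∎

## D Proof of Theorem 4

We first state three lemmas, which are proved in the following sections.

Call a function $h:\{\pm1\}^{\mathcal P}\to[0,1]$ *$b$-local* if both of the following hold.

- It is invariant under all renamings that fix each arm of some bounded set $U_0$.
- It satisfies $\mathbb E[h\mid x[U]]\prec b$ for every bounded set $U$.

**Lemma 12** (Conditioning on few rows). *Let $1/K\le\theta\le1$. Suppose a symmetric query algorithm makes at most $\theta K$ arms heavy and outputs weights in $[0,1]$ with sum at most $\theta K^2$. For every bounded matching $M$, the function $\mathbb E[w_M\mid x]$ is $\theta^{|M|}$-local.*

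**Lemma 13** (Conditioning on many rows). *If $h$ is $b$-local and $|W|=O(K^{1-\zeta})$ for a constant $\zeta>0$, then $\mathbb E[h\mid x[W]]\prec b$.*

Fix the algorithm of Theorem 4. Let $Q$ be the set of pairs that it reads, and put $Q_M(x)=\mathbb P[M\subseteq Q\mid x]$. Counting separately the pairs with and without a heavy end gives $|Q|\le2K^{2-\gamma}$. Lemma 12 therefore applies to the weights $\mathbf 1\{e\in Q\}$ as well as to $w$. For every bounded matching $M$, each of the pairs
$$(h,b)=\big(\mathbb E[w_M\mid x],\ \theta^{|M|}\big),\qquad(h,b)=\big(Q_M,\ K^{-\gamma|M|}\big)\tag{8}$$
thus consists of a $b$-local function and its bound.

Let $a^{\eta,W}$ equal $1$ on $\mathcal P(W)$ and $1-\eta$ elsewhere. Define the following statement.

> $\mathsf S(\eta)$: We have $h(a^{\eta,W}x)\prec b$ for every pair $(h,b)$ in (8), every constant $\zeta>0$, and every $W$ with $|W|=O(K^{1-\zeta})$.

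**Lemma 14** (Reducing the noise). *For $\eta\in(0,1]$, $\mathsf S(\eta)$ implies $\mathsf S(K^{-\gamma/8}\eta)$.*

*Proof of Theorem 4.* Lemma 13 gives $\mathsf S(1)$. Let $h=\mathbb E[w_M\mid x]$ and $b=\theta^k$. After a bounded number of applications of Lemma 14, we obtain $\mathsf S(\eta)$ with $\eta\le b/K^2$. Taking $W=\emptyset$ gives $h((1-\eta)x)\prec b$. Finally, $|h(x)-h((1-\eta)x)|\le\eta K^2\le b$. ∎

## E Proof of Lemma 12

Invariance follows from the symmetry of the algorithm. For the bound, we may enlarge $U$ so that it contains the arms of $M$. Write $U=[c]$.

We work with the algorithm's internal names. The arms of $U$ then form a uniformly random tuple $v=(v_1,\dots,v_c)$ of distinct arms. This tuple is independent of the internal tournament and of the run.

The *profile* $Z(v)$ records two things: the signs among the arms of $v$, and, for each vector in $\{\pm1\}^c$, the number of other arms with that vector of signs against $v$. By symmetry, $\mathbb E[w_M\mid x[U]]$ depends only on the profile.

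Fix a large constant $B$. Call a profile $z$ *typical* if $\mathbb P[Z(v)=z]\ge K^{-B}$. There are only $K^{O(1)}$ profiles and $B$ is arbitrary, so it suffices to prove
$$\mathbb E[w_{v(M)}\mid Z(v)=z]=O(\theta^{|M|})\quad\text{for typical }z.\tag{9}$$
For $I\subseteq[c]$, let $z_I$ be the profile of the subtuple $v_I$ implied by $z$. It is also typical.

**Step 1: Lightly read rows can be dropped from the conditioning.** Let $G\in[0,1]$ be determined by $v$ and the run up to a stopping time, which may depend on $v$. Suppose $G=0$ unless each $v_a$ with $a\notin I$ has at most $d$ read pairs at that time. We claim that
$$\mathbb E[G\mid Z(v)=z]\le O(1)\,\mathbb E[G\mid Z(v_I)=z_I]+K^{-\omega(1)}.\tag{10}$$

Fix $v$ and the algorithm's coins. Call a coordinate *hidden* if it joins some $v_a$ with $a\notin I$ to an arm outside $v$. Let $X_0$ consist of all other coordinates. It divides the arms outside $v$ into $2^{|I|}$ cells according to their signs against $v_I$.

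Each such arm has a vector of hidden coordinates, uniform on $J=2^{c-|I|}$ values. In each cell, generate these vectors as an i.i.d. sequence. Assign its terms to the arms in the order in which their hidden coordinates are first read, and assign the remaining terms after the run. Then $G$ is determined by $X_0$ and the first $cd$ terms of each sequence.

Let $\mathcal G$ be the event that the signs inside $v$ and the cell sizes agree with $z$. This event depends only on $X_0$. We have $Z(v)=z$ exactly when $\mathcal G$ holds and each sequence has prescribed symbol counts.

Since $z$ is typical, Hoeffding's inequality shows that on $\mathcal G$ each cell has size $n=\Theta(K)$. It also shows that the prescribed counts are $n/J+u_j$ with $u_j=O(\sqrt K\log K)$. By Stirling's formula, such counts have probability
$$(1+o(1))\,c_J\,n^{-(J-1)/2}\exp\Big(-\frac J{2n}\sum_ju_j^2\Big).\tag{11}$$

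Except with probability $K^{-\omega(1)}$, the counts of the first $cd$ terms are within $\sqrt d\log K$ of their means. Conditioning on such terms changes $n$ by $cd$ and each $u_j$ by at most $\sqrt d\log K$. The exponent in (11) then changes by $O(\sqrt{d/K}\log^2K)=o(1)$. Hence
$$\mathbb E[G\,\mathbf 1\{Z(v)=z\}]\le(1+o(1))\,\mathbb E[G\,\mathbf 1_{\mathcal G}]\ \mathbb P[Z(v)=z\mid\mathcal G]+K^{-\omega(1)}.$$
Dividing by $\mathbb P[Z(v)=z]\ge K^{-B}$ bounds the left side of (10) by $(1+o(1))\mathbb E[G\mid\mathcal G]+K^{-\omega(1)}$.

Finally, $\mathcal G\subseteq\{Z(v_I)=z_I\}$. Given the latter event, $\mathcal G$ only prescribes the cells and mutual signs of boundedly many arms. Each cell has size $\Theta(K)$, so $\mathcal G$ has conditional probability $\Omega(1)$. The law of the profile does not depend on $v$, so averaging over $v$ and the coins proves (10).

**Step 2: Heavy arms.** Let $\mathcal H_I$ be the event that all arms of $v_I$ become heavy. We show by induction on $|I|$ that
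$$\mathbb P[\mathcal H_I\mid Z(v_I)=z_I]=O(\theta^{|I|}).\tag{12}$$

For $a\in I$, let $G_a$ indicate that $v_a$ becomes heavy and that the other arms of $v_I$ are heavy at that moment. At that moment $v_a$ has exactly $d$ read pairs. Apply (10) to the tuple $v_I$ and the subset $I\setminus\{a\}$:
$$\mathbb E[G_a\mid Z(v_I)=z_I]\le O(1)\,\mathbb P[\mathcal H_I\mid Z(v_{I\setminus\{a\}})=z_{I\setminus\{a\}}]+K^{-\omega(1)}.$$
Given the tournament, the run, and $v_{I\setminus\{a\}}$, the arm $v_a$ is uniform among $K-O(1)$ arms. It is therefore heavy with probability $O(\theta)$. The induction hypothesis and a sum over $a$ prove (12).

**Step 3: Weights.** Let $G=w_{v(M)}\mathbf 1\{I\text{ is the set of heavy indices at the end of the run}\}$. Since $M$ is a matching, at least $|M|-|I|$ of its pairs avoid $I$.

Given the tournament, the run, and $v_I$, place these pairs one at a time. Each is uniform among $\Omega(K^2)$ pairs and so has mean weight $O(\theta)$. Together with (12), this gives $\mathbb E[G\mid Z(v_I)=z_I]=O(\theta^{|M|})$. Applying (10) and summing over $I$ proves (9). ∎

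## F Proof of Lemma 13

We first prove a statement on product spaces. Its argument follows the level-$d$ inequalities for global functions (Keller et al., 2023).

**Lemma 15.** *Let $X_0,X_1,\dots,X_n$ be independent finite random variables with $n\le K^2$, and let $h\in[0,1]$ be a function of them. Suppose that:*

*(a) $\mathbb E[h\mid X_0,X_J]\prec b$ for every bounded $J\subseteq[n]$;*

*(b) for every constant $A$, there is a constant $j$ such that the part of $h$ of degree above $j$ in $X_1,\dots,X_n$ has $L^2$ norm $O(K^{-A})$.*

*Then $h\prec b$.*

*Proof.* For bounded $J$, let $g_{J,j}$ be the degree-$j$ part of $h$ in the variables outside $J$, with $X_0$ and $X_J$ held fixed. We prove $g_{J,j}\prec b$ by induction on $j$, for all bounded $J$. The case $j=0$ is (a).

Let $g=g_{J,j}$. Let $\mathbb E'$ condition on $(X_0,X_J)$, and put $V=\mathbb E'g^2$. For nonempty $I$ disjoint from $J$ with $|I|\le j$, the induction hypothesis gives
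$$D_Ig=D_Ig_{J\cup I,\,j-|I|}\prec b.$$
Fact 10 then gives, for every even $r$,
$$(\mathbb E'g^r)^{1/r}\le c\sqrt V+\Xi,\qquad\Xi\prec K^{2j/r}b.$$

Let $u=(\mathbb E'h)^{1-1/r}$, so that $u\prec b^{1-1/r}$. Since $0\le h\le1$, Hölder's inequality yields
$$V=\mathbb E'[hg]\le u\,(c\sqrt V+\Xi).$$
It follows that $\sqrt V\le(c+1)u+\Xi$, and hence
$$\|g\|_r\le K^{o(1)}\big(b^{1-1/r}+K^{2j/r}b\big).$$
As $r$ is arbitrary and $b\ge K^{-O(1)}$, we conclude that $g\prec b$.

Finally, let $h^{>j}$ be the part in (b). Then
$$h\le\sum_{i\le j}|g_{\emptyset,i}|+\min\{1,|h^{>j}|\}.$$
The last term has $L^r$ norm $O(K^{-2A/r})$, which is $O(b)$ for large $A$. ∎

*Proof of Lemma 13.* We may assume $\zeta<1$ and $U_0\subseteq W$. Fix a bounded set $U$ with $U_0\subseteq U\subseteq W$.

The numbers $\hat h(S)^2$ sum to at most one and are invariant under renamings that fix each arm of $U$. When bounding Fourier weights, we may therefore replace $W\setminus U$ by a uniformly random set of the same size. Such a set contains $n$ given arms with probability at most $\lambda^n$, where $\lambda=O(K^{-\zeta})$.

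**Step 1: Pairs inside $W$.** Let $h_U$ be the conditional expectation of $h$ given $x[U]$ and all pairs inside $W$. Apply Lemma 15 with $X_0=x[U]$ and one variable for each pair inside $W\setminus U$.

Condition (a) follows from locality. For (b), a character of degree above $n^2$ involves at least $n$ arms outside $U$, and all of them must lie in $W$. The total weight of these characters is at most $\lambda^n$. Thus $h_U\prec b$.

**Step 2: Pairs leaving $W$.** Apply Lemma 15 to $\mathbb E[h\mid x[W]]$. Let $X_0$ consist of $x[U_0]$ and the pairs inside $W$. For each $u\in W\setminus U_0$, take one variable $X_u=(x_{u,j})_{j\notin W}$. Condition (a) is Step 1.

For (b), randomize $W\setminus U_0$. Fix $S$, and view $S'=S\setminus\mathcal P(U_0)$ as a graph. The character $\chi_S$ survives the conditioning exactly when $W$ covers $S'$. Its degree is then the number of arms in $W$ joined by $S'$ to an arm outside $W$. We bound the probability that it survives with degree above $2n+2n^2$.

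If $S'$ has a matching of size $n$, then $W$ must contain an end of each of its pairs. This has probability at most $(2\lambda)^n$.

Otherwise $S'$ has a vertex cover $Y$ with $|Y|<2n$. More than $2n^2$ of the arms counted by the degree lie outside $Y$, and each is joined to an arm of $Y\setminus W$. Some arm of $Y\setminus W$ therefore has at least $n$ neighbors, and all its neighbors lie in $W$. This has probability at most $2n\lambda^n$.

Since $n$ is arbitrary, (b) holds. ∎

## G Proof of Lemma 14

### G.1 A level-$k$ inequality

The next lemma is a higher-order inequality of the type proved by Schramm and Steif (2010). It uses the probability of reading *all* coordinates of a set. Let $y^{M\to0}$ be $y$ with the coordinates in $M$ set to zero.

**Lemma 16.** *Consider a query algorithm with output $g\in[-1,1]$. When the answers are independent signs with means $y$, let $H(y)$ be its expected output and $Q_M(y)$ the probability that it reads all of $M$. For every family $\mathcal M$ of sets of size $k$,*
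$$\sum_{M\in\mathcal M}(\partial_MH(y))^2\prod_{e\in M}(1-y_e^2)\le5^k\max_{M\in\mathcal M}Q_M(y^{M\to0})^{1/2}.$$

*Proof.* By continuity, assume $|y_e|<1$ for all $e$. Let $\xi_e$ be the answer at $e$, standardized to mean zero and variance one. Put $\xi_M=\prod_{e\in M}\xi_e$ and $c_M=\mathbb E[g\xi_M]$. The left side equals $\sum_Mc_M^2$.

Let $Q^t$ be the set read in the first $t$ steps. Let $\mathcal F_t$ be the history, including all coins. For a set $J$ of coordinates, define
$$Z_t^J=\sum_{M\in\mathcal M,\ M\supseteq J}c_M\,\xi_{M\setminus J}\,\mathbf 1\{M\setminus J\subseteq Q^t\}.$$
If $J\cap Q^t\ne\emptyset$, put $\kappa_t^J=0$. Otherwise put
$$\kappa_t^J=\sum_{o\in\{\pm1\}^J}\mathbb P[J\subseteq Q\mid\mathcal F_t,\ \text{the answers on }J\text{ are }o].$$
We claim that the following process is a supermartingale:
$$\Psi_t=\sum_J3^{|J|}(Z_t^J)^2\sqrt{\kappa_t^J}.$$

Condition on $\mathcal F_{t-1}$, and let $e$ be the next coordinate read. For $J$ disjoint from $Q^{t-1}\cup\{e\}$, write
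$$z=Z_{t-1}^J,\quad z'=Z_{t-1}^{J\cup\{e\}},\quad p=\sqrt{\kappa_{t-1}^J},\quad p_+=\sqrt{\kappa_t^J},\quad p'=\sqrt{\kappa_{t-1}^{J\cup\{e\}}}.$$
Then $Z_t^J=z+z'\xi_e$ and $\mathbb Ep_+^2=p^2$. The two possible values of $p_+^2$ sum to $p'^2$, so $p,p_+\le p'$.

Since $\mathbb E(p_+-p)^2=2p(p-\mathbb Ep_+)$ and $\mathbb E\xi_e=0$,
$$2zz'\,\mathbb E[\xi_ep_+]\le2|zz'|\sqrt{2p(p-\mathbb Ep_+)}\le z^2(p-\mathbb Ep_+)+2pz'^2.$$
Consequently,
$$\mathbb E[(z+z'\xi_e)^2p_+]\le z^2p+3z'^2p'.$$
The term of $\Psi$ indexed by $J\cup\{e\}$ becomes zero at step $t$, which pays for $3z'^2p'$. This proves the claim.

At the end of the run, $\Psi\ge(Z^\emptyset)^2$. At the start, $Z_0^J=c_J$ for $J\in\mathcal M$ and $Z_0^J=0$ otherwise. Also, $\mathbb E\kappa_0^M=2^kQ_M(y^{M\to0})$. Let $\Lambda$ be the right side of the lemma. Since $3\sqrt2\le5$, Jensen's inequality gives
$$\mathbb E(Z^\emptyset)^2\le\Lambda\sum_Mc_M^2.$$
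Unread answers remain independent and centered, so $\sum_Mc_M^2=\mathbb E[gZ^\emptyset]\le\|Z^\emptyset\|_2$. Hence $\sum_Mc_M^2\le\Lambda$. ∎

### G.2 Reducing the noise

Assume $\mathsf S(\eta)$, and put $\eta'=K^{-\gamma/8}\eta$. Fix $(h,b)$ from (8) and a set $W$ with $|W|=O(K^{1-\zeta})$. Write $a^*=a^{\eta',W}$. The function $h$ is the mean of an output $g\in[0,1]$ of the algorithm.

We approximate $h(a^*x)$ by a linear combination of functions controlled by $\mathsf S(\eta)$. The construction has two constant parameters, an integer $k\ge1$ and $\sigma\in(0,\gamma/200]$.

**Step 1: Classes.** Divide the arms into $s=\lceil K^\sigma\rceil$ groups of nearly equal size. A *class* is an unordered pair of groups, possibly equal. It contains the pairs outside $\mathcal P(W)$ that join those groups. Two classes are *disjoint* if they have no group in common.

For a set $\Gamma$ of classes, define
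$$a^\Gamma_e=\begin{cases}1&\text{if }e\in\mathcal P(W),\\ 1-\eta'&\text{if }e\text{ lies in a class of }\Gamma,\\ 1-\eta&\text{otherwise.}\end{cases}$$
Call $\Gamma$ *small* if some set of at most $4k$ groups meets all its classes. Adding those groups to $W$ gives a set $W'$ with
$$a^\Gamma\le a^{\eta,W'},\qquad|W'|=O(K^{1-\min\{\zeta,\sigma\}}).\tag{13}$$
By Fact 9 and $\mathsf S(\eta)$, we have $h(a^\Gamma x)\prec b$ for every small $\Gamma$.

**Step 2: The approximation.** Fix an order on the classes. For a set $R$ of classes, the *greedy list* scans $R$ in this order and keeps each class that is disjoint from all those already kept.

Let $\mathbf f$ be an increasing list of disjoint classes. Let $B(\mathbf f)$ consist of $\mathbf f$ and every class that shares a group with an earlier member of $\mathbf f$. Let $A(\mathbf f)$ consist of $B(\mathbf f)$ and every class after the last member of $\mathbf f$. Then:

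- the greedy list of $R$ equals $\mathbf f$ exactly when $\mathbf f\subseteq R\subseteq B(\mathbf f)$;
- it begins with $\mathbf f$ exactly when $\mathbf f\subseteq R\subseteq A(\mathbf f)$.

For $\mathbf f\subseteq\Gamma$, inclusion–exclusion gives
$$\mathbf 1\{\mathbf f\subseteq R\subseteq\Gamma\}=\sum_{I\subseteq\mathbf f}(-1)^{|I|}\mathbf 1\{R\subseteq\Gamma\setminus I\}.\tag{14}$$

Let $\psi(R)$ indicate that the greedy list of $R$ has length at most $2k$. Summing (14) over all such lists, with $\Gamma=B(\mathbf f)$, we obtain
$$\psi(R)=\sum_\Gamma c_\Gamma\mathbf 1\{R\subseteq\Gamma\},\qquad\sum_\Gamma|c_\Gamma|=O(s^{4k}),\qquad\sum_\Gamma c_\Gamma=\psi(\emptyset)=1,$$
where only small sets $\Gamma$ occur. Define the error
$$D(x)=h(a^*x)-\sum_\Gamma c_\Gamma h(a^\Gamma x).$$
We will show that, for large $K$,
$$\|D\|_2^2\le K^{3-\gamma k/16}.\tag{15}$$

This suffices. Since $|D|=O(s^{4k})$, every constant $r\ge2$ satisfies
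$$\|h(a^*x)\|_r\le O(s^{4k})\big(K^{o(1)}b+\|D\|_2^{2/r}\big).$$
By (15), we can choose $k$, independently of $\sigma$, so that $\|D\|_2^{2/r}\le b$. Taking $\sigma$ arbitrarily small then proves $h(a^*x)\prec b$.

**Step 3: A hybrid over time.** We switch inputs in the order in which the algorithm reads them, as in O'Donnell et al. (2005). For a step $t$, a class $f$, and $\lambda\in[0,1]$, run the algorithm with the following answer means:

- $y_e$ for the first $t-1$ reads;
- $\lambda x_e$ for read $t$;
- $a^*_ex_e$ for all later reads.

Let $H_{t,f}^\lambda(y,x)$ be the expectation of $g\,\mathbf 1\{\text{read }t\text{ exists and lies in }f\}$ in this run.

Change the answer means from $a^*x$ to $a^\Gamma x$, one read at a time, starting with the first. The change at read $t$ matters only if that read lies in a class outside $\Gamma$. Since $\sum_\Gamma c_\Gamma=1$,
$$D(x)=\sum_{t\le|\mathcal P|}\ \sum_f\ \sum_{\Gamma\not\ni f}c_\Gamma\big(H_{t,f}^{1-\eta'}-H_{t,f}^{1-\eta}\big)(a^\Gamma x,x).\tag{16}$$

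**Step 4: Only differences of order $k$ remain.** We claim that every function $u$ on sets of classes satisfies
$$\sum_{\Gamma\not\ni f}c_\Gamma u(\Gamma)=\sum_{\Gamma\not\ni f}c_\Gamma\sum_{\mathbf f\subseteq\Gamma}\ \sum_{I\subseteq\mathbf f}(-1)^{|I|}u\big((\Gamma\cap A(\mathbf f))\setminus I\big),\tag{17}$$
where $\mathbf f$ ranges over increasing lists of $k$ disjoint classes.

The functions $u(\Gamma)=\mathbf 1\{R\subseteq\Gamma\}$ form a basis, so it suffices to check them. For such a function, the left side is $\psi(R)-\psi(R\cup\{f\})$. By (14), the right side is the same quantity multiplied by the indicator that the greedy list of $R$ has length at least $k$.

If $\psi(R)\ne\psi(R\cup\{f\})$, then $R$ contains $2k$ disjoint classes. Each of them shares a group with a member of the greedy list of $R$, and each member shares a group with at most two of them. The list therefore has length at least $k$. This proves (17).

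By (16) and (17), $D$ is a linear combination, with total absolute coefficient $O(K^2s^{6k+2})$, of functions
$$X(x)=\sum_{I\subseteq\mathbf f}(-1)^{|I|}H(a^{\Gamma\setminus I}x,x).$$
Here $\Gamma$ is small, $\mathbf f=(f_1,\dots,f_k)\subseteq\Gamma$ consists of disjoint classes, and $H$ is one of the functions of Step 3.

**Step 5: Bounding one difference.** For $\lambda\in[1-\eta,1-\eta']^k$, let $a^\lambda$ equal $\lambda_i$ on $f_i$ and agree with $a^\Gamma$ elsewhere. Let $\mathcal M$ consist of the sets formed by taking one pair from each $f_i$. Every $M\in\mathcal M$ is a matching. The fundamental theorem of calculus gives
$$X(x)=\int_{[1-\eta,1-\eta']^k}\ \sum_{M\in\mathcal M}\chi_M(x)\,u_{M,\lambda}(x)\,d\lambda,\qquad u_{M,\lambda}(x)=(\partial_MH)(a^\lambda x,x),$$
where the derivative is in the first argument of $H$.

Only runs that read all of $M$ in their first $t-1$ steps contribute to $\partial_MH$. These runs never read those coordinates again. Hence $u_{M,\lambda}$ does not depend on the coordinates of $x$ in $M$, and
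$$\mathbb E[D\,\chi_M\,u_{M,\lambda}]=\mathbb E[(\partial_MD)\,u_{M,\lambda}].\tag{18}$$
We bound the two factors separately.

Every vector $a^\Gamma$ is at most $a^*$. Thus $D(x)=D_0(a^*x)$ for a multilinear $D_0$ that is bounded by $O(s^{4k})$ on the cube. With $\ell(S)=|S\setminus\mathcal P(W)|$,
$$\sum_{M\in\mathcal M}\|\partial_MD\|_2^2\le\sum_S\binom{\ell(S)}k(1-\eta')^{2\ell(S)}\hat D_0(S)^2\le O(s^{8k})\,\eta'^{-k}.\tag{19}$$
The last step uses $\binom\ell k\eta'^k(1-\eta')^{\ell-k}\le1$.

Next, fix $x$. The function $H(\cdot,x)$ is the expected output of the algorithm stopped after $t-1$ reads, if we take as output the conditional mean of the continuation. This stopped algorithm reads all of $M$ with probability at most $Q_M$. At $y=a^\lambda x$, we have $1-y_e^2\ge\eta'$ on every class. Lemma 16 gives
$$\sum_{M\in\mathcal M}u_{M,\lambda}(x)^2\le(5/\eta')^k\max_{M\in\mathcal M}Q_M\big((a^\lambda x)^{M\to0}\big)^{1/2}.$$

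We have $a^\lambda\le a^\Gamma$. By (13), Fact 9, and $\mathsf S(\eta)$, each $Q_M((a^\lambda x)^{M\to0})$ is $\prec K^{-\gamma k}$, uniformly in $M$ and $\lambda$. There are only $K^{O(1)}$ sets $M$, so
$$\mathbb E\sum_{M\in\mathcal M}u_{M,\lambda}^2\le\eta'^{-k}K^{-\gamma k/2+o(1)}.\tag{20}$$

The domain of integration has volume at most $\eta^k$. Combining (18)–(20) by the Cauchy–Schwarz inequality gives
$$|\mathbb E[DX]|\le s^{4k}(\eta/\eta')^kK^{-\gamma k/4+o(1)}=s^{4k}K^{-\gamma k/8+o(1)}.$$
Summing over the terms of Step 4, we obtain
$$\|D\|_2^2\le s^{10k+2}K^{2-\gamma k/8+o(1)}.$$
Since $\sigma\le\gamma/200$, we have $s^{10k+2}\le K^{\gamma k/16}$ for large $K$. This proves (15) and completes the proof of Lemma 14. ∎
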